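# Exact Minimax Learning Requirements for Stealth Attacks: A James–Stein Law at the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who learns an information-theoretic stealth attack from data incurs a higher cost than one who knows the covariance of the state variables. We determine the smallest worst-case excess that any learning rule can achieve. The states are real, zero-mean and Gaussian, the Jacobian and the noise variance are known, and the attacker has $k$ independent noiseless samples. The worst case is over all covariances whose effective dimension, which is twice the cost under perfect knowledge, is at most a known integer $d$. For every number of state variables $n\ge d$ and every $k\ge d$, the minimax excess is exactly the James–Stein risk in dimension $d$, and an explicit attack attains it. For $k<d$ it is infinite. For $k\ge d$ we also find the exact worst case of the sample covariance attack. With $\lceil (d-1)/3\rceil$ additional samples, that attack has a worst case no larger than that of the best rule, and no smaller number suffices for all $k$.

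**Index Terms:** Data injection attack, stealth attack, minimax regret, effective dimension, Stein loss.

## I. Introduction

Data injection attacks corrupt the measurements from which an operator estimates the state of a power system [2]. The stealth attacks of [3] minimize the sum of two quantities: the information that the measurements carry about the state, and a Kullback–Leibler (KL) divergence that controls detection. The optimal attack depends on the covariance of the state variables, which in practice must be learned from historical data.

Sun, Esnaola, Tulino and Poor study the attack built from the sample covariance matrix. In [4] they bound its ergodic cost from above when there are more samples than state variables. In [1] they compute the limit of that cost as both numbers grow proportionally, and they propose it as a guide to how much data an operator can safely share. Random matrix methods are applied to learned attacks on residual-based detectors in [5]. These works evaluate particular constructions. An operator also needs to know what the best construction achieves.

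We answer this question in the minimax sense, at every finite size. The relevant parameter is the effective dimension $\operatorname{tr}(\Sigma_{YY}^{-1}\mathbf H\Sigma_{XX}\mathbf H^{\mathsf T})$, whose value per state variable is the constant $\Theta$ of [1]. Suppose that it is at most an integer $d\le\min(n,k)$. Then the least possible worst-case excess cost is

$$
R^\star(d,k)=\frac12\sum_{i=1}^d\Big[\log(k+d+1-2i)-\mathbb E\log\chi^2_{k+1-i}\Big]. \tag{1}
$$

The number $n$ of state variables does not appear, and it may be arbitrarily larger than $k$.

Expression (1) is the classical minimax KL risk for a $d\times d$ covariance matrix [6], [7]. Our lower bound for $k\ge d$ is a reduction to that theorem. The main contribution is the matching attack. It shows that spreading the effective dimension over many weak directions never makes learning harder than concentrating it in $d$ strong ones.

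Orthogonally equivariant minimax estimators for the classical problem are given in [8]–[10], and the idea of averaging the James–Stein weights comes from [8] and [10]. Those results require $k\ge n$. In high dimensions, the literature gives improved estimators under Stein loss [11], asymptotically optimal shrinkage [12], [13], and operator-norm bounds in terms of an effective rank that are sharp up to constants [14]. To our knowledge, an exact finite-sample minimax value in terms of an effective dimension has not been obtained before.

The proof has two ingredients. The first rounds a matrix between $0$ and $\mathbf I$ to a random projection. It moves two eigenvalues at a time, as in pipage rounding [15], but uses superharmonicity in place of convexity. The second is a family of ridge-type matrices whose cost is controlled by Gaussian integration by parts, in the manner of Stein and Haff [16].

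Section II presents the system model. Section III describes the learning scenario and analyzes the sample covariance attack. Section IV constructs the minimax attack, and Section V proves the lower bound. Section VI compares learning requirements, and Section VII concludes.

## II. System Model

### A. Linearized Bayesian Model

As in [1], the measurements are $Y^m=\mathbf HX^n+Z^m$. The Jacobian $\mathbf H\in\mathbb R^{m\times n}$ has full column rank, the state is $X^n\sim\mathcal N(0,\Sigma_{XX})$ with $\Sigma_{XX}\succ0$, and the noise $Z^m\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of the state. The covariance of $Y^m$ is $\Sigma_{YY}$. An attack $A^m$, independent of $(X^n,Z^m)$, produces $Y_A^m=Y^m+A^m$.

Fix an orthonormal basis of the column space of $\mathbf H$, and let $\Lambda$ be the covariance of $\mathbf HX^n/\sigma$ in that basis. It ranges over all positive definite $n\times n$ matrices. Define

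$$
\mathbf B=(\mathbf I+\Lambda)^{-1},\qquad \mathbf T=\Lambda\mathbf B=\mathbf I-\mathbf B,\qquad d_{\rm eff}(\Lambda)=\operatorname{tr}\mathbf T .
$$

Logarithms are natural, and $|\cdot|$ denotes the determinant of a matrix.

### B. Cost of a Stealth Attack

The data integrity cost is $F=I(X^n;Y_A^m)+D(P_{Y_A^m}\|P_{Y^m})$. Writing it as $-h(A^m+Z^m)-\mathbb E\log f_{Y^m}(Y_A^m)$ and expanding the quadratic form gives

$$
F=\tfrac12 d_{\rm eff}(\Lambda)+D(P_{A^m+Z^m}\|P_{Y^m}). \tag{2}
$$

The cost under perfect knowledge is therefore $d_{\rm eff}(\Lambda)/2$.

Projecting $A^m$ onto the column space of $\mathbf H$ does not increase the divergence in (2), by data processing. Neither does replacing $A^m$ with a zero-mean Gaussian vector with the same second moments, by the maximum entropy property. It thus suffices to consider Gaussian attacks in that space.

For such an attack with covariance $\sigma^2\mathbf A$, the divergence equals $\frac12L(\mathbf I+\mathbf A,\mathbf I+\Lambda)$, where

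$$
L(\mathbf C,\Sigma)=\operatorname{tr}(\Sigma^{-1}\mathbf C-\mathbf I)-\log|\Sigma^{-1}\mathbf C|
$$

is the Stein loss. This loss is nonnegative and convex in $\mathbf C$. It does not increase when both arguments are restricted to the same principal block.

## III. Minimax Learning Scenario for Stealth Attacks

### A. Setting

The attacker knows $\mathbf H$ and $\sigma^2$ and observes $k$ independent realizations of the state. Equivalently, it observes $\mathbf X\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,\Lambda)$ columns. Put $\mathbf S=\mathbf X\mathbf X^{\mathsf T}$.

A *learning rule* is a measurable map $\mathbf X\mapsto\mathbf A\succeq0$. As in [1] and [4], the cost is evaluated conditionally on the training data and then averaged. The *regret* is the excess of this ergodic cost over the cost under perfect knowledge:

$$
R(\mathbf A,\Lambda)=\tfrac12\,\mathbb E\,L(\mathbf I+\mathbf A,\mathbf I+\Lambda).
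$$

Equivalently,

$$
2R(\mathbf A,\Lambda)=\mathbb E\big[\operatorname{tr}\mathbf B\mathbf A-\log|\mathbf I+\mathbf A|\big]+\log|\mathbf I+\Lambda|-d_{\rm eff}(\Lambda). \tag{3}
$$

By Section II-B and convexity, non-Gaussian attacks and randomized rules offer no advantage.

The sample covariance attack is $\mathbf A=\mathbf S/k$. The version in [1] subtracts the sample mean, which amounts to replacing $k$ with $k-1$. For an integer $1\le d\le n$, let

$$
\mathcal C_{n,d}=\{\Lambda\succ0:\ d_{\rm eff}(\Lambda)\le d\}.
$$

### B. Auxiliary Results

Write $\mu_\nu=\mathbb E\log\chi^2_\nu=\log2+\psi(\nu/2)$, where $\psi$ is the digamma function. The standard bounds $\frac1{2z}\le\log z-\psi(z)\le\frac1z$ give

$$
1/\nu\le\log\nu-\mu_\nu\le2/\nu. \tag{4}
$$

Let $f:[0,k]\to\mathbb R$ interpolate linearly between the values $f(r)=\sum_{i=1}^r\mu_{k+1-i}$ at the integers.

**Theorem 1** ([6]; see [7, Theorem 3.3]). *Let $k\ge d$. Every estimator $\mathbf C$ based on $k$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$ satisfies $\sup_{\Sigma\succ0}\mathbb E\,L(\mathbf C,\Sigma)\ge2R^\star(d,k)$, and this bound is attained.*

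We also use Komlós's theorem [17]: an $L^1$-bounded sequence of random vectors has a subsequence whose Cesàro means converge almost surely to an integrable limit.

### C. Bounds for Log-Determinant Terms

For $\mathbf W\succeq0$ and $0\preceq\mathbf T\preceq\mathbf I$, define

$$
\Phi_{\mathbf W}(\mathbf T)=\log|\mathbf I+\mathbf T(\mathbf W-\mathbf I)|=\log|\mathbf I-\mathbf T+\mathbf T^{1/2}\mathbf W\mathbf T^{1/2}|.
$$

**Lemma 1.** *Let $\mathbf T$ be real symmetric with $0\preceq\mathbf T\preceq\mathbf I$ and trace $x$. There is a random orthogonal projection $\mathbf P$, with rank in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and mean rank $x$, such that $\Phi_{\mathbf W}(\mathbf T)\ge\mathbb E\,\Phi_{\mathbf W}(\mathbf P)$ for every real $\mathbf W\succeq0$.*

*Proof.* By passing to the limit from $\mathbf W+\epsilon\mathbf I$, we may assume $\mathbf W\succ0$. The second derivative of $\Phi_{\mathbf W}$ in a symmetric direction $\mathbf E$ is $-\operatorname{tr}(\mathbf E\mathbf N\mathbf E\mathbf N)$, where

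$$
\mathbf N=(\mathbf W-\mathbf I)\big(\mathbf I+\mathbf T(\mathbf W-\mathbf I)\big)^{-1}
$$

is symmetric.

Suppose that $\mathbf T$ has two eigenvalues in $(0,1)$, with average $\bar t$. In the plane of their eigenvectors, replace the block of $\mathbf T$ with

$$
\bar t\,\mathbf I+\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad a^2+b^2\le\min(\bar t,1-\bar t)^2 .
$$

All the resulting matrices lie between $0$ and $\mathbf I$ and have trace $x$. The original matrix is an interior point of the disc. The Laplacian of $\Phi_{\mathbf W}$ in $(a,b)$ is

$$
-(N_{11}^2+N_{22}^2-2N_{12}^2)-(2N_{11}N_{22}+2N_{12}^2)=-(N_{11}+N_{22})^2\le0 .
$$

Hence $\Phi_{\mathbf W}(\mathbf T)$ is at least the Poisson average of $\Phi_{\mathbf W}$ over the boundary circle. The Poisson measure does not depend on $\mathbf W$. On the circle, at least one of the two eigenvalues is $0$ or $1$.

Repeat this step until at most one eigenvalue $t$ lies in $(0,1)$. If one remains, the determinant is affine in $t$, so $\Phi_{\mathbf W}$ is concave in $t$. Replace $t$ with $1$ with probability $t$, and with $0$ otherwise. ∎

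**Lemma 2.** *If $x=d_{\rm eff}(\Lambda)\le k$ and $\phi>0$, then*

$$
\mathbb E\log|\mathbf I+\phi\mathbf S|\ge\log|\mathbf I+\Lambda|+x\log\phi+f(x).
$$

*Proof.* Write $\mathbf X=\Lambda^{1/2}\mathbf Z$ and $\mathbf W=\phi\mathbf Z\mathbf Z^{\mathsf T}$. Then $\log|\mathbf I+\phi\mathbf S|-\log|\mathbf I+\Lambda|=\Phi_{\mathbf W}(\mathbf T)$.

For a fixed projection $\mathbf P$ of rank $r\le k$, the quantity $\Phi_{\mathbf W}(\mathbf P)$ is the log-determinant of $\phi$ times a standard $r\times r$ Wishart matrix with $k$ degrees of freedom. By the Bartlett decomposition, its mean is $r\log\phi+f(r)$. Apply Lemma 1 with $\mathbf P$ independent of $\mathbf Z$. ∎

**Theorem 2.** *For integers $1\le d\le\min(n,k)$,*

$$
\sup_{\Lambda\in\mathcal C_{n,d}}R(\mathbf S/k,\Lambda)=R^{\rm SC}(d,k):=\frac12\sum_{i=1}^d(\log k-\mu_{k+1-i}).
$$

*Proof.* Let $x=d_{\rm eff}(\Lambda)$. Since $\mathbb E\operatorname{tr}\mathbf B\mathbf S=kx$, equation (3) and Lemma 2 give $2R\le x\log k-f(x)$. This increases with $x$ by (4), which proves the upper bound.

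For the converse, $\operatorname{diag}(t\mathbf I_d,t^{-2}\mathbf I_{n-d})$ belongs to $\mathcal C_{n,d}$ for large $t$. Restrict the loss to the leading $d\times d$ block and let $t\to\infty$. By Fatou's lemma, $\liminf 2R$ is at least the Stein risk of a $d$-dimensional sample covariance matrix, which is $d\log k-f(d)$. ∎

## IV. Explicit Construction of a Minimax Attack

### A. The Attack

Fix integers $1\le d\le\min(n,k)$. For $z>0$ and $u\ge0$, define

$$
\Pi(z)=\mathbf S(\mathbf S+z\mathbf I)^{-1},\qquad J(z)=\operatorname{tr}\Pi(z),\qquad g(u)=(1-u)_+(1+u/4).
$$

Let $\phi_j=1/(k+d+1-2j)$, for $1\le j\le d$, be the James–Stein weights. For $1\le j<d$, put

$$
\kappa_j=k-j,\qquad \omega_j=\phi_{j+1}-\phi_j,\qquad \ell_j=\log(\phi_{j+1}/\phi_j),
$$

$$
\lambda_j=\min\{z\ge\kappa_j+1: J(z)\le j\},\qquad u_j=j-J(\lambda_j),\qquad \eta_j=(\lambda_j-\kappa_j-u_j)\,g(u_j).
$$

The attack is

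$$
\mathbf A^\star=\phi_1\mathbf S+\sum_{j=1}^{d-1}\omega_j\,\eta_j\,\Pi(\lambda_j). \tag{5}
$$

When the data permit, $\Pi(\lambda_j)$ is a soft projection of trace $j$. The factor $g$ switches off the $j$th term when the data show fewer than $j$ effective dimensions.

In the next two subsections we fix $j$, drop it as a subscript, and write $\Pi=\Pi(\lambda)$ and $g=g(u)$. The value $J(\kappa+1)$ is a nonconstant analytic function of $\mathbf X$, so almost surely one of three cases holds:

- **(a)** $J(\kappa+1)>j$. Then $u=0$, $g=1$ and $\eta=\lambda-\kappa$.
- **(b)** $j-1<J(\kappa+1)<j$. Then $\lambda=\kappa+1$, $0<u<1$ and $\eta=(1-u)g$.
- **(c)** $J(\kappa+1)<j-1$. Then $\lambda=\kappa+1$, $u>1$ and $g=\eta=0$.

In each case $0\le\eta\le\lambda$. Hence $0\preceq\eta\Pi\preceq\mathbf S$, and $\mathbf A^\star\succeq0$.

Let $s_i$ be the nonzero eigenvalues of $\mathbf S$, and put $\pi_i=s_i/(s_i+\lambda)$. There are at most $k$ of them, so

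$$
\sum_i\pi_i=j-u,\qquad\sum_i(1-\pi_i)\le\kappa+u. \tag{6}
$$

### B. Bounds for Trace Terms

Put $y=d_{\rm eff}(\Lambda)-j$. Define $Q=\kappa y$ in case (a) and $Q=0$ in case (c). In case (b), define

$$
Q=(\kappa+u)(y+u)\,g+\sum_i\pi_i(1-\pi_i)\Big[\big(\tfrac32+u\big)(1-\pi_i)-g\Big]_+ .
$$

**Lemma 3.** $\mathbb E[\eta\operatorname{tr}\mathbf B\Pi]\le\mathbb E\,Q$.

*Proof.* Put

$$
\mathbf K=(\mathbf X^{\mathsf T}\mathbf X+\lambda\mathbf I)^{-1},\qquad \Upsilon=\Pi(\mathbf I-\Pi),\qquad V=\operatorname{tr}\Upsilon .
$$

Consider the locally Lipschitz field $\mathbf G=g\cdot(\mathbf I-\Pi)\mathbf X=g\lambda\mathbf X\mathbf K$, and let $M_{ab}=\sum_c\partial G_{bc}/\partial X_{ac}$. We check below that the derivative of $\mathbf G$ is bounded. Gaussian integration by parts, together with $(\mathbf I-\Pi)\mathbf S=\lambda\Pi$, then gives

$$
\mathbb E[g\lambda\operatorname{tr}\mathbf B\Pi]=\mathbb E\operatorname{tr}(\mathbf X^{\mathsf T}\mathbf B\mathbf G)=\mathbb E\operatorname{tr}(\mathbf T\mathbf M). \tag{7}
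$$

*Computation of $\mathbf M$.* With $g$ and $\lambda$ held fixed,

$$
d\mathbf G=g\lambda\big[(\mathbf I-\Pi)\,d\mathbf X\,\mathbf K-\mathbf X\mathbf K\,d\mathbf X^{\mathsf T}\mathbf X\mathbf K\big].
$$

This map is bounded, because $\|\lambda\mathbf K\|\le1$ and $\lambda\|\mathbf X\mathbf K\|^2\le1$. Since $\lambda\operatorname{tr}\mathbf K=\kappa+u$, it contributes $g[(\kappa+u)(\mathbf I-\Pi)-\Upsilon]$ to $\mathbf M$.

For the remaining terms we use

$$
\nabla_{\mathbf X}J=2(\mathbf I-\Pi)^2\mathbf X/\lambda,\qquad\partial_\lambda J=-V/\lambda .
$$

In case (a), $g$ is constant. We have $\nabla\lambda=2(\mathbf I-\Pi)^2\mathbf X/V$ and $\partial_\lambda\mathbf G=\Upsilon\mathbf X/\lambda$. Their squared Frobenius norms are at most $4\lambda/V$ and $V/\lambda$, so their product is bounded. The contribution to $\mathbf M$ is $(\nabla\lambda)(\partial_\lambda\mathbf G)^{\mathsf T}=2\Upsilon^2/V$.

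In case (b), $\lambda$ is constant and $\nabla g=(\frac32+u)(\mathbf I-\Pi)^2\mathbf X/\lambda$. Both $\nabla g$ and $(\mathbf I-\Pi)\mathbf X$ are bounded. The contribution to $\mathbf M$ is $(\frac32+u)\Upsilon(\mathbf I-\Pi)$.

Thus $\mathbf M=(\kappa+u)g\cdot(\mathbf I-\Pi)+\mathbf E$, where

$$
\mathbf E=\begin{cases}2\Upsilon^2/V-\Upsilon&\text{in case (a)},\\ \Upsilon\big[(\frac32+u)(\mathbf I-\Pi)-g\mathbf I\big]&\text{in case (b)},\\ 0&\text{in case (c)}.\end{cases}
$$

*The trace identity.* Because $\mathbf T=\mathbf I-\mathbf B$, we have $\operatorname{tr}\mathbf T(\mathbf I-\Pi)=y+u+\operatorname{tr}\mathbf B\Pi$. Substituting into (7) gives

$$
\mathbb E[\eta\operatorname{tr}\mathbf B\Pi]=\mathbb E\big[(\kappa+u)(y+u)\,g+\operatorname{tr}\mathbf T\mathbf E\big].
$$

Since $0\preceq\mathbf T\preceq\mathbf I$, the last term is at most the sum of the positive eigenvalues of $\mathbf E$.

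It remains to show that $\mathbf E\preceq0$ in case (a). Fix $i$, and let $N$ be a sum of independent Bernoulli variables with means $\pi_l$, $l\ne i$. Its mean is $j-\pi_i$ and its variance is $V-\pi_i(1-\pi_i)$. Because $N$ and $j$ are integers,

$$
0\le\mathbb E[(N-j)(N-j+1)]=V-2\pi_i(1-\pi_i).
$$

This gives $\mathbf E\preceq0$. ∎

### C. A Pointwise Inequality

Define

$$
\Delta=\log|\mathbf I+\phi_{j+1}\mathbf S|-\log|\mathbf I+\phi_j\mathbf S+\omega\eta\Pi|.
$$

**Lemma 4.** *If $\Lambda\in\mathcal C_{n,d}$, then almost surely*

$$
\omega Q+\Delta\le\omega\kappa\max(y,1)+j\ell. \tag{8}
$$

*If $y\le0$, then also $Q\le\kappa+1$.*

*Proof.* Put $p=1/\phi_{j+1}$. Then $p\ge\kappa\ge1$, $\phi_j=1/(p+2)$ and $\omega=2/(p(p+2))$.

Differentiate $\log(1+\phi s_i+(\phi_{j+1}-\phi)\eta\pi_i)$ in $\phi$, and use $0\le\eta\pi_i\le s_i$. This gives

$$
\Delta\le\sum_i\int_{\phi_j}^{\phi_{j+1}}\frac{s_i-\eta\pi_i}{1+\phi s_i}\,d\phi=(j-u)\ell+\sum_i\pi_i\int_{\phi_j}^{\phi_{j+1}}h_i(1/\phi)\,d\phi, \tag{9}
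$$

where $h_i(z)=z(\lambda-\eta-z)/(s_i+z)$.

*Case (a).* Here $\lambda-\eta=\kappa\le1/\phi$, so every integrand on the right of (9) is nonpositive. Hence $\Delta\le j\ell$, and (8) follows.

*A common bound for cases (b) and (c).* Here $\lambda=\kappa+1\ge2$. The function

$$
h_i(z)=-z+(s_i+\lambda-\eta)\frac{z}{s_i+z}
$$

is concave. Its tangent at $z=\lambda$ gives

$$
h_i(z)\le(1-\pi_i)\big[(\lambda-z)(1+\eta\pi_i/\lambda)-\eta\big].
$$

The mean of $1/\phi$ over $[\phi_j,\phi_{j+1}]$ is $\ell/\omega$. With $v=1/(p+1)\le\frac12$,

$$
\frac\ell\omega=\frac{1-v^2}{2v^2}\log\frac{1+v}{1-v}\ge\frac{(1-v^2)(1+v^2/3)}{v}=p+1-\frac{2v}3-\frac{v^3}3\ge\kappa+\frac58 .
$$

Substituting both bounds into (9) yields

$$
\frac{\Delta-j\ell}{\omega}\le-\Big(\kappa+\frac58\Big)u+\sum_i\pi_i(1-\pi_i)\Big(\frac38-\eta+\frac3{16}\eta\pi_i\Big). \tag{10}
$$

*Case (c).* By (6), the right side of (10) is at most $-(\kappa+\frac58)u+\frac38(\kappa+u)$. This is negative because $u>1$, and (8) follows.

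*Case (b).* For $\pi\in[0,1]$, put

$$
w(\pi)=\pi\Big(\big[(\tfrac32+u)(1-\pi)-g\big]_++\tfrac38-\eta+\tfrac3{16}\eta\pi\Big).
$$

We claim that

$$
w(\pi)\le\frac{2u^2}{1+u}. \tag{11}
$$

Note that $(1-u)^2\le\eta\le1-u$. If the positive part in $w$ vanishes, then

$$
w(\pi)\le\big[\tfrac38-\tfrac{13}{16}(1-u)^2\big]_+\le u^2,
$$

because $u^2+\frac{13}{16}(1-u)^2\ge\frac{13}{29}>\frac38$. Otherwise $w(\pi)=\pi(a-b\pi)\le a_+^2/(4b)$, where

$$
a=-\tfrac18+\tfrac72u-\tfrac14u^2-\tfrac14u^3\le\Big(\tfrac72-\tfrac1{2\sqrt2}\Big)u\le\sqrt{10}\,u,
$$

$$
b=\tfrac32+u-\tfrac3{16}\eta\ge\tfrac1{16}(21+19u)\ge\tfrac54(1+u).
$$

The bound on $a$ uses $\frac18+\frac{u^2}4\ge\frac{u}{2\sqrt2}$. Both alternatives give (11).

Adding $Q$ to (10) and using (6) and (11), we obtain

$$
Q+\frac{\Delta-j\ell}\omega\le(\kappa+u)\Big[(y+u)g+\frac{2u^2}{1+u}\Big]-\Big(\kappa+\frac58\Big)u. \tag{12}
$$

Suppose that $y\le1$. Then the bracket in (12) is at most $1+\frac{5u}{8(1+u)}$, since

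$$
1+\frac{5u}{8(1+u)}-(1+u)g-\frac{2u^2}{1+u}=\frac u{1+u}\Big[\frac38-\frac54u(1-u)+\frac{u^3}4\Big]\ge0 .
$$

Using $\kappa+u\le\kappa(1+u)$, the right side of (12) is at most

$$
\kappa+u+\tfrac58\kappa u-(\kappa+\tfrac58)u=\kappa-\tfrac38(\kappa-1)u\le\kappa .
$$

Suppose instead that $y>1$. Since $y\le d-j\le\kappa$, we have $\kappa\ge2$. The slope in $y$ of the right side of (12) is $(\kappa+u)g\le(\kappa+u)(1-\frac34u)\le\kappa$. That side is therefore at most $\kappa y$. This completes the proof of (8).

*The last assertion.* Only case (b) needs an argument. For $y\le0$, (6) gives

$$
Q\le(\kappa+u)\big[ug+\tfrac14(\tfrac32+u)\big]\le(\kappa+1)\big(\tfrac5{16}+\tfrac58\big)\le\kappa+1. \qquad ∎
$$

### D. Regret of the Attack

**Theorem 3.** *For integers $1\le d\le\min(n,k)$ and every $\Lambda\in\mathcal C_{n,d}$, the attack (5) satisfies $R(\mathbf A^\star,\Lambda)\le R^\star(d,k)$.*

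*Proof.* Let $x=d_{\rm eff}(\Lambda)$ and $r=\lceil x\rceil\in\{1,\dots,d\}$. For $j\le r$, put

$$
\mathbf C_j=\mathbf I+\phi_j\mathbf S+\sum_{l=j}^{r-1}\omega_l\eta_l\Pi(\lambda_l).
$$

All matrices involved commute, and

$$
\mathbf I+\phi_{j+1}\mathbf S\succeq\mathbf I+\phi_j\mathbf S+\omega_j\eta_j\Pi(\lambda_j).
$$

For $j<r$, the matrices $\mathbf C_{j+1}$ and $\mathbf C_j$ arise by adding the same positive semidefinite matrix to the two sides. This cannot increase the ratio of corresponding eigenvalues, so $\log|\mathbf C_{j+1}|-\log|\mathbf C_j|\le\Delta_j$. Since $\mathbf I+\mathbf A^\star\succeq\mathbf C_1$,

$$
\log|\mathbf I+\mathbf A^\star|\ge\log|\mathbf I+\phi_r\mathbf S|-\sum_{j<r}\Delta_j .
$$

Insert this into (3), and apply Lemma 2 with $\phi=\phi_r$. Bound the trace terms by Lemma 3. Then use (8) for $j<r$ and the last assertion of Lemma 4 for $j\ge r$. The result is $2R(\mathbf A^\star,\Lambda)\le\Gamma_r(x)$, where

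$$
\Gamma_r(x)=x(k\phi_1-1-\log\phi_r)-f(x)+\sum_{j<r}\big[\omega_j\kappa_j\max(x-j,1)+j\ell_j\big]+\sum_{j=r}^{d-1}\omega_j(\kappa_j+1).
$$

The function $\Gamma_r$ is affine on $[r-1,r]$, so it suffices to bound it at the endpoints. Summation by parts gives

$$
U_r:=\Gamma_r(r)=\sum_{i=1}^r\big[(k+r+1-2i)\phi_i-1-\log\phi_i-\mu_{k+1-i}\big]+\sum_{j=r}^{d-1}\omega_j(\kappa_j+1).
$$

In particular, $U_d=2R^\star(d,k)$.

At the left endpoint, $\Gamma_r(r-1)=U_{r-1}-\omega_{r-1}$ for $r\ge2$. For $r=1$,

$$
U_1-\Gamma_1(0)=\big[k\phi_1-1-\log(k\phi_1)\big]+(\log k-\mu_k)\ge0 .
$$

It remains to show that $U_j\le U_{j+1}$ for $1\le j<d$. With $\kappa=\kappa_j$ and $p=1/\phi_{j+1}\ge\kappa$, inequality (4) gives

$$
\begin{aligned}
U_{j+1}-U_j&=\sum_{i\le j}\phi_i+\Big[\frac\kappa p-1-\log\frac\kappa p\Big]+(\log\kappa-\mu_\kappa)-\omega_j(\kappa+1)\\
&\ge\frac1{p+2}+\frac1p-\frac{2(p+1)}{p(p+2)}=0. \qquad ∎
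\end{aligned}
$$

## V. Lower Bound for All Learning Rules

**Theorem 4.** *For all integers $1\le d\le n$ and $k\ge1$,*

$$
\inf_{\mathbf A}\ \sup_{\Lambda\in\mathcal C_{n,d}}R(\mathbf A,\Lambda)=\begin{cases}R^\star(d,k),&k\ge d,\\ \infty,&k<d.\end{cases}
$$

*For $k\ge d$, the infimum is attained by (5).*

*Proof.* By Theorem 3, only the lower bound remains. Suppose that a rule $\mathbf A$ satisfies $2R\le\rho<\infty$ on $\mathcal C_{n,d}$.

*Reduction to dimension $d$.* Given $\mathbf U\in\mathbb R^{d\times k}$ and a positive integer $t$, stack $\sqrt t\,\mathbf U$ on top of $n-d$ rows of independent $\mathcal N(0,t^{-2})$ entries, and apply the rule. Let $\mathbf C_t(\mathbf U)$ be the leading $d\times d$ block of $(\mathbf I+\mathbf A)/t$, averaged over the added rows.

If the columns of $\mathbf U$ are independent $\mathcal N(0,\Sigma)$, the stacked data have covariance $\operatorname{diag}(t\Sigma,t^{-2}\mathbf I)$. Its effective dimension is

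$$
d-\operatorname{tr}(\mathbf I+t\Sigma)^{-1}+\frac{n-d}{1+t^2},
$$

which is at most $d$ for large $t$. Restriction to a block and convexity then give, for each $\Sigma\succ0$ and all large $t$,

$$
\mathbb E\,L(\mathbf C_t,\Sigma+\mathbf I/t)\le\rho. \tag{13}
$$

Take $\Sigma=\mathbf I$ and use $z-1-\log z\ge z/2-1$. This shows that $\mathbf C_t$ is bounded in $L^1$ for large $t$. By Komlós's theorem, the Cesàro means of a subsequence converge for Lebesgue-almost every $\mathbf U$ to an estimator $\mathbf C$.

Fix $\Sigma$ and $\epsilon>0$. For large $t$ we have $\Sigma\preceq\Sigma+\mathbf I/t\preceq(1+\epsilon)\Sigma$, so (13) implies

$$
\mathbb E\,L(\mathbf C_t,(1+\epsilon)\Sigma)\le\rho+d\log(1+\epsilon).
$$

Discarding finitely many terms does not change the Cesàro limit. Convexity and Fatou's lemma therefore give the same bound for $\mathbf C$. Letting $\epsilon\downarrow0$ yields

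$$
\mathbb E\,L(\mathbf C,\Sigma)\le\rho\qquad\text{for every }\Sigma\succ0. \tag{14}
$$

*The case $k\ge d$.* Theorem 1 and (14) give $\rho\ge2R^\star(d,k)$.

*The case $k<d$.* Let the first $d-1$ rows $\mathbf U_1$ of $\mathbf U$ be standard Gaussian. Let the last row be $\gamma^{\mathsf T}\mathbf U_1$ plus independent $\mathcal N(0,\tau)$ noise in each entry. Then $(\Sigma^{-1})_{dd}=1/\tau$. With $c=1/(\mathbf C^{-1})_{dd}$,

$$
L(\mathbf C,\Sigma)=L(\Sigma^{-1},\mathbf C^{-1})\ge L(c,\tau).
$$

Draw $\gamma\sim\mathcal N(0,M\mathbf I)$. Given $\mathbf U_1$, the last row has law $\mathcal N(0,M\mathbf U_1^{\mathsf T}\mathbf U_1+\tau\mathbf I)$. The matrix $\mathbf U_1^{\mathsf T}\mathbf U_1$ is almost surely nonsingular because $k\le d-1$. Hence, for any fixed $\tau_1$, the total variation distance between the laws of $\mathbf U$ under $\tau=1$ and $\tau=\tau_1$ tends to zero as $M\to\infty$.

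Averaging (14) over $\gamma$ under each value of $\tau$ and adding gives

$$
2\rho\ge\min_{c>0}\big[L(c,1)+L(c,\tau_1)\big]=\log\frac{(1+\tau_1)^2}{4\tau_1}.
$$

The right side is unbounded in $\tau_1$, which contradicts $\rho<\infty$. ∎

## VI. Learning Requirements and Numerical Values

### A. Number of Samples Saved

The next theorem measures in samples how far the attack of [1] and [4] can be improved in the worst case.

**Theorem 5.** *Let $d\ge1$ and $q\ge0$ be integers. The inequality $R^{\rm SC}(d,k+q)\le R^\star(d,k)$ holds for all $k\ge d$ if and only if $q\ge(d-1)/3$.*

*Proof.* Gauss's integral for $\psi$ gives

$$
\log z-\mu_\nu=\int_0^\infty\Big(\frac{e^{-(\nu-1)t}}{\sinh t}-\frac{e^{-zt}}t\Big)dt .
$$

Put $a(t)=t\sum_{i=1}^de^{it}-\sinh(dt)$ and $b(t)=\sinh(dt)-d\sinh t$, where $i$ is a summation index. Then

$$
2R^\star(d,k)=\int_0^\infty\frac{e^{-kt}a(t)}{t\sinh t}\,dt,\qquad 2R^{\rm SC}(d,k)=\int_0^\infty\frac{e^{-kt}\big(a(t)+b(t)\big)}{t\sinh t}\,dt. \tag{15}
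$$

We show that $b(t)\le\frac{d-1}3\,t\,a(t)$ by comparing Taylor coefficients. The odd coefficients of $a$ are nonnegative, since $\sum_{i\le d}i^{2r}\ge d^{2r+1}/(2r+1)$. For $r\ge1$, the coefficient of $t^{2r}$ in $a$ is $\sum_{i\le d}i^{2r-1}/(2r-1)!$, and that of $t^{2r+1}$ in $b$ is $(d^{2r+1}-d)/(2r+1)!$. It therefore suffices to prove

$$
\frac{2r(2r+1)}3\sum_{i=1}^d i^{2r-1}\ge d+d^2+\dots+d^{2r}.
$$

The trapezoid inequality gives $\sum_{i\le d}i^{2r-1}\ge\frac{d^{2r}}{2r}+\frac{d^{2r-1}}2$. Also $r(2r+1)/3\ge2r-1$ for integers $r\ge1$. The left side is thus at least $d^{2r}+(2r-1)d^{2r-1}$, which is enough.

Consequently $a(t)+b(t)\le e^{(d-1)t/3}a(t)$, and sufficiency follows from (15).

For necessity, $a(t)=\frac{d(d+1)}2t^2+O(t^3)$ and $b(t)=\frac{d^3-d}6t^3+O(t^5)$. Watson's lemma applied to (15) gives, as $k\to\infty$,

$$
R^{\rm SC}(d,k+q)-R^\star(d,k)=\frac{d(d+1)}{4k^2}\Big(\frac{d-1}3-q\Big)+O(k^{-3}).
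$$

This is eventually positive if $q<(d-1)/3$. ∎

### B. Proportional Regime

Let $d\to\infty$ with $d\le\min(n,k)$ and $d/k\to c\in(0,1]$. By (4) and Riemann sums,

$$
\frac{R^\star}{d}\to\frac{(1+c)\log(1+c)+(1-c)\log(1-c)}{4c},\qquad\frac{R^{\rm SC}}d\to\frac{c+(1-c)\log(1-c)}{2c}.
$$

The table evaluates these limits.

| $k/d$ | Best rule, $R^\star/d$ | Sample covariance, $R^{\rm SC}/d$ | Ratio |
|---|---|---|---|
| 1 | 0.3466 | 0.5000 | 0.69 |
| 2 | 0.1308 | 0.1534 | 0.85 |
| 5 | 0.0503 | 0.0537 | 0.94 |
| 10 | 0.0250 | 0.0259 | 0.97 |

The simulations in [1] suggest that about $10n$ samples bring the attack close to its optimal cost. The results above show that $10d$ samples give a worst-case regret of about $0.025d$ for large $d$, however large $n$ is. At that sample size, the best rule reduces this figure by only about 3%.

## VII. Conclusion

For real Gaussian states and noiseless training data, the worst-case difficulty of learning a stealth attack is determined by an integer bound $d\le n$ on the effective dimension. Uniformly bounded regret is possible exactly when $k\ge d$. In that range the minimax regret is the James–Stein value (1), and the best rule saves at most $\lceil(d-1)/3\rceil$ samples over the sample covariance attack.

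These are worst-case statements, and the lower bound is approached by systems with $d$ very strong directions. An attacker with further prior knowledge, such as a known structure for the covariance, may do better on a particular system. The upper bound holds for every system in the class, so an operator assessing a data release should compare its size with the effective dimension, which can be much smaller than the number of state variables.
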